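# Classifying Sufficient Factor Models via Hidden Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient factor broadcasting lowers the communication cost of distributed learning when the gradient of each loss with respect to the parameter matrix $W$ is an outer product of two vectors. By the chain rule, losses of the form $\ell(Wa)$ have this sufficient factor (SF) property. We ask which other losses have it, and give a complete answer for losses that are real analytic on the whole matrix space. Such a loss has the SF property if and only if it is $\ell(Wa)$, or $\ell(W^\top b)$, or a piecewise monotone function of the optimal value $\min_a Q(a,Wa)$ of a quasiconvex program. No convexity is assumed: it is forced as soon as both factors change direction. As consequences, we classify the polynomial SF losses and the SF losses on symmetric matrices, and show that at most two factors of a rank-1 tensor gradient can change direction.

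## 1 Introduction

Many machine learning models keep their parameters in a matrix $W\in\mathbb R^{J\times D}$, and sending a gradient between two machines then takes $JD$ numbers. Xie et al. [17] built their Sufficient Factor Broadcasting (SFB) system on the observation that the gradient on one sample is often an outer product $uv^\top$. The two *sufficient factors* $u$ and $v$ take only $J+D$ numbers. They derived this property for losses $\ell(Wa)$, where $a$ is either an observed feature vector, as in logistic regression, or a hidden code, as in sparse coding.

That derivation gives a sufficient condition, and leaves open how far SFB reaches. A model designer might hope to obtain rank-1 gradients in other ways. Simple eigenvalues, simple singular values and entries of $W^{-1}$ all have them, and algebraic geometry supplies a hypersurface with rank-1 normals from the planes tangent to a projective variety [5, 10]. These constructions typically have singularities, whereas we would like a loss to be smooth wherever training takes $W$.

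We therefore ask: **which smooth losses have sufficient factors?** To our knowledge this converse question has not been studied. We settle it for real-analytic losses. If one factor keeps a fixed direction, the loss is $\ell(Wa)$ or $\ell(W^\top b)$, with no restriction on $\ell$. If both factors change direction, then up to a scalar link function the loss is

$$\min_{a}\;Q(a,Wa)\;=\;\max_{b}\;P(b,W^\top b),$$

with $Q$ quasiconvex and $P$ quasiconcave. The two sufficient factors are, up to scale, the solutions of these two programs. Thus the two mechanisms in [17], an observed input and an input found by optimization, are the only ones up to transposition and the link.

The classification also restricts other parametrizations. A polynomial SF loss must have a fixed factor. An analytic SF loss on symmetric matrices must be $\ell(a^\top Ma)$. Tensors of higher order give no new analytic SF losses at all.

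## 2 Sufficient Factor Property of a Loss

A differentiable function $f:\mathbb R^{J\times D}\to\mathbb R$ has the **SF property** if $\operatorname{rank}\nabla f(W)\le1$ for every $W$. Gradients refer to the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $J,D\ge2$ throughout. Where the gradient is nonzero we write

$$\nabla f(W)=\lambda\,uv^\top,\qquad \lambda>0,\quad \|u\|=\|v\|=1 .$$

The pair $(u,v)$ is unique up to a common sign. Three kinds of examples guide our analysis.

**Observed inputs:** The gradient of $\ell(Wa)$ is $\nabla\ell(Wa)\,a^\top$, so $v$ stays parallel to $a$. Likewise, $u$ stays parallel to $b$ for the loss $\ell(W^\top b)$.

**Latent inputs:** Encode a sample $x\ne0$ with the dictionary $W$ and a ridge penalty. The resulting loss is

$$\min_a\big\{\|Wa-x\|^2+\|a\|^2\big\}=x^\top(I+WW^\top)^{-1}x=\max_b\big\{2b^\top x-\|b\|^2-\|W^\top b\|^2\big\}.\tag{1}$$

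It is analytic everywhere, and its gradient is $-2ba^\top$ for the optimal $a$ and $b$. Both factors change direction with $W$. That optimal values have such gradients is the classical envelope principle [3, 13].

**Locally defined losses:** Near a matrix whose top singular value is simple, the spectral norm is analytic and its gradient is the outer product of the top singular vectors. We will see that this local function need not extend to a smooth SF loss.

## 3 Classification Theory

We first give a pointwise restriction on the curvature of an SF loss, and then the global classification. Proofs are in the appendices.

**Local Analysis:** Fix a point where $\nabla f=\lambda uv^\top\neq0$, and let $H=\nabla^2f$ there. For $x\perp u$ and $w\perp v$, define

$$\alpha(x)=H(xv^\top,xv^\top),\qquad \beta(w)=H(uw^\top,uw^\top),\qquad \gamma(x,w)=H(xv^\top,uw^\top).$$

The quadratic forms $\alpha$ and $\beta$ measure curvature in the directions that change only the left factor and only the right factor, respectively.

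**Proposition 1.** *Let $f\in C^2(\mathbb R^{J\times D})$ have the SF property. At every point with nonzero gradient, and for all $x\perp u$ and $w\perp v$,*

$$\text{either}\quad\alpha(x)\beta(w)<0,\qquad\text{or}\quad\alpha(x)\beta(w)=\gamma(x,w)=0 .$$

The conclusion concerns one point, but it depends on $f$ being defined everywhere. For example, the spectral norm has $\alpha(e_2)=\beta(e_2)=1$ at $e_1e_1^\top$. Hence no $C^2$ SF loss agrees with it on a neighborhood of that matrix.

**Global Analysis:** A function with values in $[-\infty,\infty]$ is *quasiconvex* if its sublevel sets are convex, and *quasiconcave* if its negative is quasiconvex. A *link* is a continuous function on an interval such that every compact subinterval splits into finitely many intervals of strict monotonicity.

**Assumption 1.** *The loss $f$ is real analytic on all of $\mathbb R^{J\times D}$.*

**Theorem 1.** *Under Assumption 1, $f$ has the SF property if and only if it has one of the following forms:*

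- **(a)** *$f(W)=\ell(Wa)$ for a fixed vector $a$;*
- **(b)** *$f(W)=\ell(W^\top b)$ for a fixed vector $b$;*
- **(c)** *$f(W)=\psi(V(W))$ with $V(W)=\min_{a\in\mathbb R^D}Q(a,Wa)$, where $Q$ is quasiconvex on $\mathbb R^D\times\mathbb R^J$, the minimum is attained, $V$ is finite and continuous, and $\psi$ is a link on the range of $V$.*

*If $f$ has the SF property and is of neither form (a) nor form (b), then (c) can be chosen so that, in addition:*

1. *$V(W)=\max_{b\in\mathbb R^J}P(b,W^\top b)$ for a quasiconcave function $P$.*
2. *If $\nabla f(W)=\lambda uv^\top\ne0$, every minimizer $a$ is a nonzero multiple of $v$, and every maximizer $b$ is a nonzero multiple of $u$. In particular, $V(X)\le V(W)\le V(Y)$ whenever $Xv=Wv$ and $u^\top Y=u^\top W$.*
3. *If the set $\{\nabla f\ne0\}$ is connected, then $\psi$ is strictly monotone.*

In words, every analytic SF loss whose two factors both change direction is built like the coding loss (1). Item 2 shows that one pair of sufficient factors carries global information: it bounds $V$ from above on one affine subspace and from below on another. The link appears because composing with a smooth scalar function preserves the SF property. In the situation of item 3 it can be absorbed into $Q$, so that $f$ or $-f$ is itself the value of a quasiconvex program.

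The proof has three stages. First, the signs in Proposition 1 are constant along each connected component of a generic level set. Second, such a component bounds the set of matrices whose graph $\{(a,Wa)\}$ meets a certain convex cone. Third, these cones are nested, and they become the sublevel sets of $Q$.

**Role of Analyticity:** The classification fails for $C^\infty$ losses, because forms (a) and (b) can be glued. Let $\ell_1$ and $\ell_2$ be smooth with compact support in $\{y_1>0\}$ and $\{z_1<0\}$, respectively, and put

$$f(W)=\ell_1(We_1)+\ell_2(W^\top e_1).\tag{2}$$

The first term vanishes unless $W_{11}>0$, and the second unless $W_{11}<0$. So $f$ has the SF property. Appendix B shows that for suitable $\ell_1,\ell_2$ it has none of the three forms.

## 4 Consequences for Other Model Classes

**Polynomial and convex losses:** For these losses, only observed inputs remain.

**Corollary 1.** *Let $f$ satisfy Assumption 1 and have the SF property. Then $f$ has form (a) or (b) in each of the following cases:*

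- *$f$ is a polynomial, or more generally extends holomorphically to $\mathbb C^{J\times D}$;*
- *$f$ is convex along every line with a rank-1 direction.*

Example (1) shows that the first case does not extend to rational functions without real poles.

**Symmetric parameters:** Metric learning is often parametrized by a symmetric matrix $M$. Here only functions of a single squared distance have sufficient factors.

**Corollary 2.** *Let $F$ be real analytic on the space of symmetric $D\times D$ matrices, and suppose its gradient in that space always has rank at most 1. Then $F(M)=\ell(a^\top Ma)$ for a fixed vector $a$.*

**Tensor parameters:** A gradient $u_1\otimes\cdots\otimes u_k$ could be broadcast as $k$ vectors. At most two of them ever need to be sent.

**Corollary 3.** *Let $f$ be real analytic on $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$, where $k\ge3$ and all $n_i\ge2$, and suppose its gradient always has tensor rank at most 1. After reordering the modes, there are fixed vectors $a_3,\dots,a_k$ and an analytic SF loss $f_0$ on $\mathbb R^{n_1\times n_2}$ such that*

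$$f(T)=f_0\big(T(\cdot,\cdot,a_3,\dots,a_k)\big).$$

The reason is that Proposition 1 gives opposite curvature signs to any two factors that move, and three signs cannot be pairwise opposite.

## 5 Related Works and Discussion

The closest earlier result is due to Gelfand, Kapranov and Zelevinsky [5, Ch. 4, Thm. 3.14]. They show that an irreducible complex algebraic hypersurface in a Grassmannian has rank-1 conormals exactly when it consists of the planes that meet some projective variety non-transversely. Kohn [10] gave a direct proof, Kohn and Mathews [11] treated higher codimension, and Pratt [14] studies higher conormal rank. These results allow singular hypersurfaces and arbitrary varieties. Theorem 1 identifies what is left when the hypersurfaces are level sets of one everywhere analytic real function: apart from forms (a) and (b), the underlying object must be convex.

The passage from a convex set to a hypersurface is known. Amelunxen and Bürgisser [1] and Kozhasov and Lerario [12] study the hypersurface of subspaces that touch a smooth convex cone or body. Georgiou and Guilfoyle [6] study the lines tangent to a convex surface as a null hypersurface in signature $(2,2)$. Lemma 6 below goes in the opposite direction and recovers the convex cone from the hypersurface.

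Two ideas in our proof have classical sources. The straight-line flow in Lemma 1 is the method of characteristics, in the form used by Gordan and Noether [7] for vanishing Hessians. Deducing a curvature restriction from the completeness of such lines is familiar from cylinder and splitting theorems [4, 8]. The step from curvature signs to global convexity is analogous to Sacksteder's theorem [16], although our level sets are saddle-shaped and the convex set lies in a different space.

We leave three questions open: whether $Q$ can always be made convex by changing the link, what the classification is for $C^\infty$ losses, and what happens for gradients of rank $r\ge2$. The last case contains new examples, such as the recurrent model $b^\top W^ra$.

## A Proof of the Classification

### Notation and standard facts

Write $\mathbb M=\mathbb R^{J\times D}$. For nonzero $a\in\mathbb R^D$ and $b\in\mathbb R^J$, define the *right flat* and the *left flat*

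$$A(W,a)=\{X:Xa=Wa\},\qquad B(W,b)=\{X:b^\top X=b^\top W\}.$$

We use the following facts and their transposes. They hold because a linear map, into $\mathbb R^J$ or into $b^\perp$, can be prescribed freely on independent vectors.

- **(F1)** Two right flats with non-parallel vectors $a$ intersect.
- **(F2)** $A(X,a)$ meets $B(W,b)$ if and only if $b^\top(X-W)a=0$. If a left flat meets each of two right flats with non-parallel vectors, it meets their intersection.
- **(F3)** A matrix is normal to $A(W,a)$ if and only if it equals $ya^\top$ for some $y$.

Besides Sard's theorem, we use four standard results.

- **(S1)** The zero set of an analytic function on an analytic manifold is a locally finite union of connected analytic submanifolds [2]. If they all have codimension at least 2 and the manifold is connected, the complement is connected and dense.
- **(S2)** A connected smooth hypersurface that is closed in $\mathbb M$ has exactly two complementary components, and is the boundary of each (Jordan–Brouwer). Two connected open sets that cover $\mathbb M$ have connected intersection (Mayer–Vietoris).
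- **(S3)** Let $C$ be a connected open subset of Euclidean space, given near each boundary point by $\{g<0\}$ with $g\in C^2$ and $\nabla g\ne0$. If $\nabla^2g$ is positive semidefinite on the tangent spaces of the boundary, then $C$ is convex [9, §2.1].
- **(S4)** If a linear subspace misses a nonempty relatively open convex set, some linear functional vanishes on the subspace and is negative on the set [15, Thm. 11.2].

### Proof of Proposition 1

**Lemma 1.** *Let $f\in C^2(\mathbb M)$ have the SF property, and let $\nabla f(W)=\lambda uv^\top\ne0$. Then $f$ and $\nabla f$ are constant on $L(W):=A(W,v)\cap B(W,u)$.*

*Proof.* Take unit vectors $x\perp u$ and $w\perp v$, and put

$$E_1=uv^\top,\quad E_2=xv^\top,\quad E_3=uw^\top,\quad E_4=xw^\top .$$

For $G\in\mathbb M$ let $G_i=\langle G,E_i\rangle$. The minor $m(G)=G_1G_4-G_2G_3$ vanishes on matrices of rank at most 1. Its gradient is the linear map

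$$SG=G_4E_1-G_3E_2-G_2E_3+G_1E_4 .$$

Differentiating $m(\nabla f)\equiv0$ gives $\nabla^2f(X)\,S\nabla f(X)=0$ for all $X$. Hence $\nabla f$ is constant along the integral curves of the $C^1$ vector field $S\nabla f$. These curves are therefore straight lines, they exist for all time, and the flow is

$$\Phi_t(X)=X+t\,S\nabla f(X).$$

At $W$ we have $S\nabla f(W)=\lambda xw^\top$. So $\nabla f$ is constant on the line $W+\mathbb R\,xw^\top$, and so is $f$, since the gradient is orthogonal to the line. The matrices $xw^\top$ span the directions of $L(W)$, and repeating the argument proves the lemma. ∎

Keep this notation and let $H=\nabla^2f(W)$. By homogeneity it suffices to prove Proposition 1 for unit $x,w$. Since $\Phi_{-t}\circ\Phi_t$ is the identity, $I+tSH$ is invertible for every real $t$. Lemma 1 gives $HE_4=0$, and hence

$$SHE_2=-\gamma E_2-\alpha E_3+H(E_1,E_2)E_4,\qquad SHE_3=-\beta E_2-\gamma E_3+H(E_1,E_3)E_4 .$$

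Thus the span of $E_2,E_3,E_4$ is invariant, and the determinant of $I+tSH$ on it is

$$\Delta(t)=(1-t\gamma)^2-t^2\alpha\beta .\tag{3}$$

If $\alpha\beta\ge0$, then $\Delta$ is the product of the two real factors $1-t(\gamma\pm\sqrt{\alpha\beta})$. It has no real zero only if $\gamma=\alpha\beta=0$. This proves Proposition 1. ∎

We record two formulas for later use. By Lemma 1, $H$ annihilates $xw^\top$ whenever $x\perp u$ and $w\perp v$. Therefore

$$H(xw^\top,xw^\top)=\begin{cases}(v^\top w)^2\,\alpha(x)&\text{if }x\perp u,\\ (u^\top x)^2\,\beta(w)&\text{if }w\perp v.\end{cases}\tag{4}$$

Differentiating $\nabla f=\lambda uv^\top$ in a direction $\xi$ gives, for $x\perp u$ and $w\perp v$,

$$\lambda\,x^\top\partial_\xi u=H(\xi,xv^\top),\qquad \lambda\,w^\top\partial_\xi v=H(\xi,uw^\top).\tag{5}$$

### Proof of Theorem 1: sufficiency

Forms (a) and (b) have the SF property by (F3). In form (c), let $a$ be a minimizer at $W$. If $Xa=Wa$, then $V(X)\le Q(a,Wa)=V(W)$. Now $V$ is continuous and $\psi$ is monotone immediately to the left of $V(W)$. So the restriction of $f$ to $\{X:Xa=Wa\}$ has a local extremum at $W$.

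If $a=0$, this gives $\nabla f(W)=0$. Otherwise (F3) gives $\nabla f(W)=ya^\top$ for some $y$. This proves sufficiency, and also the statement about minimizers in item 2.

### Proof of Theorem 1: necessity

From now on $f$ is analytic, has the SF property, and is of neither form (a) nor form (b). In particular, it is not constant. Call $c\in\mathbb R$ *good* if $f^{-1}(c)$ contains no critical point, no right flat and no left flat. A *leaf* is a connected component of $f^{-1}(c)$ for a good $c$. By analytic continuation, a leaf contains no nonempty relatively open subset of a right or left flat.

**Lemma 2.** *All but countably many values are good. Hence the leaves cover almost all of $\mathbb M$.*

*Proof.* By (S1), there are only countably many critical values. Suppose that uncountably many levels contain a right flat, and choose one flat in each. By (F1), these flats share one unit vector $a$. Let

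$$Y=\{y\in\mathbb R^J: f\text{ is constant on }\{X:Xa=y\}\}.$$

This is the zero set of the analytic function

$$y\mapsto\int_{Na=0,\ \|N\|\le1}\big(f(ya^\top+N)-f(ya^\top)\big)^2\,dN .$$

The function $f(ya^\top)$ takes uncountably many values on $Y$. By (S1), there is a smooth arc $y(t)$ in $Y$ along which it has nonzero derivative at $t=0$. Put $W_0=y(0)a^\top$. By (F3), $\nabla f(W_0)=u_0a^\top$, and $u_0^\top y'(0)\ne0$. So $u_0^\top(y(t)-W_0a)$ changes sign at $t=0$.

Let $W$ be close to $W_0$, with gradient $\lambda uv^\top$. By continuity, $u^\top(y(t)-Wa)=0$ for some $t$. If $v$ were not parallel to $a$, then (F2) would give a point $X\in L(W)$ with $Xa=y(t)$. The right factor of $\nabla f(X)$ would be $v$ by Lemma 1, and parallel to $a$ by (F3), which is impossible.

Hence $\langle\nabla f,N\rangle=0$ near $W_0$ whenever $Na=0$. By analyticity this holds everywhere, so $f$ has form (a), a contradiction. Left flats are treated by transposition. Finally, every level of a nonconstant analytic function is a null set. ∎

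Fix a leaf $\Sigma\subset f^{-1}(c)$. Its tangent space at a point with normal $uv^\top$ is spanned by the matrices $xv^\top$, $uw^\top$ and $xw^\top$ with $x\perp u$ and $w\perp v$.

**Lemma 3.**

1. *On a dense open subset of $\Sigma$, neither $\alpha$ nor $\beta$ is the zero form. In particular, neither $u$ nor $v$ has constant direction on $\Sigma$.*
2. *The unit normal is not constant on any nonempty analytic submanifold of codimension 1 in $\Sigma$.*
3. *Either $\alpha\ge0\ge\beta$ on all of $\Sigma$, or $\alpha\le0\le\beta$ on all of $\Sigma$.*

*Proof.* (1) Suppose $\beta\equiv0$ on a small connected open subset of $\Sigma$. Then $\gamma\equiv0$ there by Proposition 1, and $v$ is constant there by (5). Every constant vector field $N$ with $Nv=0$ is then tangent to this subset. So $\Sigma$ contains an open piece of a right flat, which is impossible. The argument for $\alpha$ is the same. The last assertion follows from (5).

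(2) Suppose the normal is constant on such a submanifold $Z$, which we take connected. In suitable orthonormal bases the normal is $e_1e_1^\top$. Write

$$W=\begin{pmatrix}t&z^\top\\ y&N\end{pmatrix}.$$

Then $t$ is constant on $Z$, and after a translation it is zero there. Near a point of $Z$, the leaf is an analytic graph $t=G(y,z,N)$. In the coordinates $(y,z,N)$ we have $Z=\{\rho=0\}$ with $\rho$ analytic and $d\rho\ne0$. Both $G$ and $dG$ vanish on $Z$, and $G\not\equiv0$ by part 1. After passing to a smaller piece of $Z$, we therefore have

$$G=\rho^kh,\qquad k\ge2,\quad h\ne0 .$$

The normal to the graph is proportional to $\begin{pmatrix}1&-G_z^\top\\-G_y&-G_N\end{pmatrix}$, where subscripts denote partial gradients. It has rank 1, so $G_N=-G_yG_z^\top$. The left side is $k\rho^{k-1}h\rho_N+O(\rho^k)$, and the right side is $O(\rho^{2k-2})$. Hence $\rho_N=0$ on $Z$.

On tangent vectors to the graph, $H$ is a nonzero scalar multiple of

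$$\nabla^2G=k(k-1)\rho^{k-2}h\,\big(d\rho\otimes d\rho+O(\rho)\big).$$

Apply $\alpha\beta\le0$ at points off $Z$, divide by the square of the scalar factor, and let the points tend to $Z$. This gives $(\rho_y^\top x)^2(\rho_z^\top w)^2\le0$ on $Z$ for all $x\in\mathbb R^{J-1}$ and $w\in\mathbb R^{D-1}$. Since $d\rho\ne0$, exactly one of $\rho_y,\rho_z$ is nonzero at each point of $Z$.

Suppose $\rho_y\ne0$ at some point. Then $\rho_z=0$ and $\rho_N=0$ on $Z$ near that point, so the constant vector fields in the $(z,N)$ directions are tangent to $Z$. Thus $Z$ contains an open piece of a right flat. If instead $\rho_z\ne0$, it contains an open piece of a left flat. Both are impossible.

(3) Let $\Sigma_1$ and $\Sigma_2$ be the closed subsets of $\Sigma$ on which the two sign patterns hold. By Proposition 1 they cover the dense set of part 1, so they cover $\Sigma$. On their intersection $\alpha=\beta=\gamma=0$. Hence the intersection lies in the analytic set $F$ where the differential of the unit normal of $\Sigma$ vanishes.

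The normal is constant on each connected submanifold of $F$. By part 2 and (S1), $\Sigma\setminus F$ is connected and dense. It therefore lies in one of $\Sigma_1,\Sigma_2$, and that set is all of $\Sigma$. ∎

Choose the sign in $g=\pm(f-c)$ so that the forms of $g$ satisfy $\alpha\ge0\ge\beta$ on $\Sigma$. In Lemmas 4–6, normals and Hessians refer to $g$. Let $\Omega_-$ and $\Omega_+$ be the components of $\mathbb M\setminus\Sigma$, with $\nabla g$ pointing into $\Omega_+$.

Replacing $g(W)$ by $-g(W^\top)$ preserves the sign convention. It exchanges $\Omega_-$ with $\Omega_+$, and right flats with left flats. We refer to this as *symmetry*. A *column slice* is an affine space $R=\{W+xw^\top:x\in\mathbb R^J\}$ with $w\ne0$. It is tangent to $\Sigma$ at a point with normal $uv^\top$ exactly when $v\perp w$.

**Lemma 4.** *For every column slice $R$, each connected component of $\Omega_-\cap R$ is convex.*

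*Proof.* Suppose first that $R$ is transverse to $\Sigma$. The tangent vectors of $\Sigma\cap R$ are the matrices $xw^\top$ with $x\perp u$. The Hessian is nonnegative on them by (4), so (S3) applies.

For general $R$, let $C$ be a component. By Sard's theorem, $R+M$ is transverse to $\Sigma$ for arbitrarily small matrices $M$. Any finite subset of $C$ lies in a compact connected subset of $C$, whose translate by a small $M$ stays in $\Omega_-$. Apply the transverse case and let $M\to0$. This gives $\operatorname{conv}C\subset\overline{\Omega_-}$.

The set $\operatorname{conv}C$ is open in $R$. Suppose it contains a point $X\in\Sigma$, with normal $uv^\top$. Then $g|_R$ has a local maximum at $X$, so $v\perp w$. By Lemma 1, the hyperplane $\{X+xw^\top:x\perp u\}$ of $R$ lies in $\Sigma$. The connected set $C$ lies strictly on one side of this hyperplane, and hence so does $\operatorname{conv}C$. This contradicts $X\in\operatorname{conv}C$. Therefore $\operatorname{conv}C\subset\Omega_-$, and so $C=\operatorname{conv}C$. ∎

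**Lemma 5.** *If $W\in\Sigma$ has normal $uv^\top$, then $A(W,v)\subset\overline{\Omega_-}$ and $B(W,u)\subset\overline{\Omega_+}$.*

*Proof.* By symmetry it suffices to prove the first inclusion. Every point of $A(W,v)$ can be written as $W'+uw^\top$ with $W'\in L(W)$ and $w\perp v$. By Lemma 1, $W'$ lies in $\Sigma$ and has the same normal as $W$. So it suffices to show that each column slice $R=\{W+xw^\top\}$ with $0\ne w\perp v$ misses $\Omega_+$.

This is clear if $g\equiv0$ on $R$, so assume otherwise. Put

$$L_\tau=\{W+xw^\top:u^\top x=\tau\},\qquad T=\{\tau:L_\tau\subset\Sigma\}.$$

Then $0\in T$ by Lemma 1, and $T$ has no accumulation point by analyticity.

*Step 1: $R$ is tangent to $\Sigma$ exactly along the hyperplanes $L_\tau$ with $\tau\in T$, and there the left factor is parallel to $u$.*

Suppose $R$ is tangent at $X$, with normal $u'v'^\top$. The hyperplane $\{X+xw^\top:x\perp u'\}$ lies in $L(X)$. If $u'$ were not parallel to $u$, this hyperplane would meet $L_0\subset L(W)$, and Lemma 1 would assign two different normals to one point. So $u'$ is parallel to $u$, and the hyperplane is an $L_\tau$ with $\tau\in T$.

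Conversely, let $\tau\in T$, and suppose that $v'^\top w\ne0$ at some $X\in L_\tau$. The same then holds at all nearby points of $L_\tau$. At these points $u'$ is parallel to $u$, because the normal is orthogonal to $L_\tau$. Since $g$ vanishes on $L_\tau$, formula (4) gives $\alpha\equiv0$ at these points, and then $\gamma\equiv0$ by Proposition 1.

By (5), $v'$ is constant on $L_\tau$ near $X$. Lemma 1 now places in $\Sigma$ all matrices

$$X+xw^\top+N,\qquad x\perp u\text{ small},\quad u^\top N=0,\quad Nv'=0 .$$

They form an open piece of the left flat $B(X,u)$, which is impossible.

*Step 2: each $X\in L_\tau$ with $\tau\in T$ has a neighborhood in $R$ that misses $\Omega_+$.*

By Step 1 we may write the unit normal at $X$ as $E=uv'^\top$. Near $X$, write $\Sigma=\{Y+G(Y)E\}$, where $Y$ ranges over a small ball about $X$ in the affine tangent hyperplane. That hyperplane contains $R$, and locally $\Omega_+$ is the region above the graph.

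Let primes on $G$ denote derivatives in the direction $uw^\top$. The vector $\xi=u(w+G'v')^\top$ is tangent to $\Sigma$ at the point over $Y$. The normal $\tilde u\tilde v^\top$ at that point has $u^\top\tilde u\ne0$, so $w+G'v'\perp\tilde v$. By (4), $H(\xi,\xi)\le0$. Differentiating $g(Y+G(Y)E)=0$ twice gives

$$H(\xi,\xi)+\langle\nabla g,E\rangle\,G''=0,$$

so $G''\ge0$. On $L_\tau$ we have $G=G'=0$ by Step 1. Hence $G\ge0$ on $R$ near $X$, which proves the claim.

*Step 3: conclusion.*

A point of $\Sigma$ in one of these neighborhoods is a local maximum of $g|_R$, and hence a point of tangency. Fix $\tau\in T$. By Step 1 and the discreteness of $T$, small open half-balls centered on $L_\tau$, on the side $u^\top x>\tau$, lie in $\Omega_-$. Since $L_\tau$ is connected, they all lie in one component $C$ of $\Omega_-\cap R$.

By Lemma 4, $C$ is open and convex in $R$. Its closure contains the hyperplane $L_\tau$, so it is a slab $\{\tau<u^\top x<\tau'\}$. Its boundary lies in $\Sigma$, so either $\tau'=\infty$ or $\tau'\in T$. The same argument applies on the other side of $L_\tau$. Thus $L_s\subset\Omega_-$ for all $s\notin T$, and $R$ misses $\Omega_+$. ∎

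**Lemma 6.** *There is a nonempty convex cone $K\subset\mathbb R^D\times\mathbb R^J$ with the following properties.*

1. *For $a\ne0$, the flat $\{X:Xa=y\}$ lies in $\Omega_-$ if and only if $(a,y)\in K\cup(-K)$.*
2. *$W\in\Omega_-$ if and only if $(a,Wa)\in K$ for some $a$.*
3. *Some linear functional is negative on $K$. The set $K\cap\{a\ne0\}$ is connected, and its convex hull is $K$.*

*Proof.* For $W,X\in\Sigma$, with unit normals $u_Wv_W^\top$ and $u_Xv_X^\top$, put

$$\sigma(W,X)=u_W^\top(X-W)v_X .$$

*Step 1: if $\sigma(W,X)=0$, the two normals agree up to sign.*

By (F2), the flats $B(W,u_W)$ and $A(X,v_X)$ meet. By Lemma 5, any common point $Y$ lies in $\Sigma$, and both flats are tangent to $\Sigma$ at $Y$. By (F3), the normal at $Y$ is $\pm u_Wv_X^\top$. If $v_W$ were not parallel to $v_X$, then (F2) would let us choose $Y$ in $L(W)$, where the normal is $u_Wv_W^\top$. So $v_W$ is parallel to $v_X$. By symmetry, $u_W$ is parallel to $u_X$.

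*Step 2: the factors can be chosen continuously on $\Sigma$, and then $\sigma$ does not change sign.*

Fix $X$ and a choice of $v_X$. Let $F_X\subset\Sigma$ be the analytic set where the normal is $\pm u_Xv_X^\top$. It has codimension at least 2 by Lemma 3(2), and $\sigma(\cdot,X)$ does not vanish outside it.

The two choices of $(u_W,v_W)$ form a double cover of $\Sigma$. If this cover were connected, it would remain connected after removing the preimage of $F_X$, by (S1). But on the remainder $\sigma(\cdot,X)$ is continuous, never zero, and takes both signs. So the cover is disconnected, and we can fix a continuous choice of factors on $\Sigma$.

For each $X$, the function $\sigma(\cdot,X)$ now has one strict sign on the connected dense set $\Sigma\setminus F_X$, and weakly the same sign on $\Sigma$. Evaluating at one point outside $F_X$ shows that this sign is locally constant in $X$. It is therefore constant. For a suitable $\varepsilon\in\{\pm1\}$, the vectors

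$$p_X=(v_X,Xv_X),\qquad n_W=\varepsilon\,(-W^\top u_W,\,u_W)$$

thus satisfy $\langle n_W,p_X\rangle=\varepsilon\sigma(W,X)\le0$ for all $W,X\in\Sigma$. By Step 1 and Lemma 3(1), this pairing does not vanish identically in either argument when the other is fixed.

*Step 3: construction of the cone.*

Define the convex cones

$$\mathcal K=\{p:\langle n_W,p\rangle<0\text{ for all }W\in\Sigma\},\qquad \mathcal N=\{n:\langle n,p_X\rangle<0\text{ for all }X\in\Sigma\}.$$

Let $\mathcal C$ be the relative interior of the convex cone generated by the $p_X$. Each $n_W$ is nonpositive and not identically zero on that cone, so $\mathcal C\subset\mathcal K$. In the same way, $\mathcal N\ne\emptyset$. Set

$$K=\operatorname{conv}\big(\mathcal K\cap\{a\ne0\}\big).$$

Then $K\subset\mathcal K$, and the two cones agree on $\{a\ne0\}$. By Lemma 3(1), $\mathcal C$ contains two points with non-parallel $a$. A segment between two points with non-parallel $a$ avoids $\{a=0\}$. Hence $K\cap\{a\ne0\}$ is nonempty and connected, and property 3 follows.

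For property 1, let $a\ne0$ and $A=\{X:Xa=y\}$. Note that $\langle n_W,(a,y)\rangle=\varepsilon\,u_W^\top(y-Wa)$. If $(a,y)\in\pm K$, this never vanishes, so $A$ misses $\Sigma$. By (F1), $A$ meets some flat $A(X,v_X)\subset\overline{\Omega_-}$, and therefore $A\subset\Omega_-$.

Conversely, if $A\subset\Omega_-$, then $A$ misses every $B(W,u_W)$ by Lemma 5. By (F2), $\langle n_W,(a,y)\rangle$ never vanishes, so it has one sign on the connected set $\Sigma$. This proves property 1. By symmetry,

$$(-z,b)\in\mathcal N,\ b\ne0\quad\Longrightarrow\quad\{X:X^\top b=z\}\subset\Omega_+ .\tag{6}$$

For property 2, suppose $(a,Wa)\in K$. Then $a\ne0$ because $0\notin K$, and $W\in\Omega_-$ by property 1. Now suppose the graph $\{(a,Wa):a\in\mathbb R^D\}$ misses $K$. Then it also misses $\mathcal C$. By (S4) there is a vector $n=(-W^\top b,b)$ with $b\ne0$ and $\langle n,p_X\rangle\le0$ for all $X\in\Sigma$.

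Take $n_0\in\mathcal N$. Then $n+\delta n_0\in\mathcal N$ for all $\delta>0$. For small $\delta$, the corresponding left flats lie in $\Omega_+$ by (6), and their distance from $W$ tends to zero with $\delta$. Hence $W\notin\Omega_-$. ∎

We now assemble the leaves. For a leaf $\Sigma$, write $\Omega_\pm^\Sigma$ for its two sides and $K_\Sigma$ for its cone. Lemma 6 remains true when $K_\Sigma$ is replaced by $-K_\Sigma$.

**Lemma 7.** *Write $\Sigma\prec\Sigma'$ if $\overline{\Omega_-^\Sigma}\subset\Omega_-^{\Sigma'}$. This is a total order on the leaves, and the signs of the cones can be chosen so that $\Sigma\prec\Sigma'$ implies $K_\Sigma\subset K_{\Sigma'}$.*

*Proof.* Distinct leaves $\Sigma,\Sigma'$ are disjoint and connected. Let $U$ be the closed side of $\Sigma$ that misses $\Sigma'$, and let $U'$ be the closed side of $\Sigma'$ that misses $\Sigma$. The set $U$ is connected, contains $\Sigma$ and misses $\Sigma'$, so it is disjoint from $U'$.

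By Lemmas 3(1) and 5, every closed negative side contains right flats with non-parallel vectors. Any two closed negative sides therefore meet, by (F1). By symmetry, so do any two closed positive sides. Hence $U$ and $U'$ have opposite signs, which means that $\Sigma\prec\Sigma'$ or $\Sigma'\prec\Sigma$.

If $\Sigma\prec\Sigma'$, then Lemma 6(1) gives $K_\Sigma\cap\{a\ne0\}\subset K_{\Sigma'}\cup(-K_{\Sigma'})$. By Lemma 6(3), $K_\Sigma$ lies in exactly one of these two cones.

Fix a leaf $\Sigma_0$ with cone $K_0$, and choose every other sign so that the cone contains $K_0$ or is contained in it. Suppose $\Sigma\prec\Sigma'$ but $K_\Sigma\subset-K_{\Sigma'}$. If $\Sigma_0\preceq\Sigma$, then $K_0\subset K_{\Sigma'}\cap(-K_{\Sigma'})=\emptyset$. If $\Sigma'\preceq\Sigma_0$, then $K_\Sigma\subset K_0\cap(-K_0)=\emptyset$. Otherwise $K_\Sigma\subset K_0\subset K_{\Sigma'}$. Each case is a contradiction. ∎

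**Construction of $V$.** Let $\mu(\Sigma)\in(0,1)$ be the standard Gaussian measure of $\Omega_-^\Sigma$. It is strictly increasing along $\prec$.

The values of $\mu$ are dense in $[0,1]$. Indeed, suppose they avoid an interval $(s,t)$. The nested open sets $\Omega_-^\Sigma$ with $\mu(\Sigma)\le s$ have a union of measure at most $s$. The sets $\Omega_+^\Sigma$ with $\mu(\Sigma)\ge t$ have a union of measure at most $1-t$. Together they cover all leaves except at most two. Lemma 2 then gives $s+1-t\ge1$, a contradiction.

With the convention $\inf\emptyset=1$, define

$$V(W)=\inf\{\mu(\Sigma):W\in\Omega_-^\Sigma\},\qquad Q(p)=\inf\{\mu(\Sigma):p\in K_\Sigma\}.$$

The total order and the density of the values of $\mu$ give

$$V\le\mu(\Sigma)\text{ on }\overline{\Omega_-^\Sigma},\qquad V\ge\mu(\Sigma)\text{ on }\overline{\Omega_+^\Sigma}.\tag{7}$$

If $V(W)<\mu(\Sigma)$, then by (7) the set $\Omega_-^\Sigma$ is a neighborhood of $W$ on which $V\le\mu(\Sigma)$. The analogous statement holds for lower bounds. By density, $V$ is continuous, and its range contains $(0,1)$.

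**The two programs.** For $t\le1$, the set $\{Q<t\}$ is a nested union of convex cones by Lemma 7. So $Q$ is quasiconvex. By Lemma 6(2), $V(W)=\inf_aQ(a,Wa)$.

The infimum is attained. This is clear if $V(W)=1$. Otherwise, choose leaves $\Sigma_j$ with $\mu(\Sigma_j)$ strictly decreasing to $V(W)$, and unit vectors $a_j$ with $(a_j,Wa_j)\in K_{\Sigma_j}$. Pass to a subsequence with $a_j\to a$. By Lemma 6(1), for each $j$,

$$A(W,a)\subset\overline{\Omega_-^{\Sigma_{j+1}}}\subset\Omega_-^{\Sigma_j}.$$

So $(a,Wa)\in\pm K_{\Sigma_j}$. This point is a limit of points of $K_{\Sigma_j}$, so Lemma 6(3) excludes the minus sign. Hence $Q(a,Wa)=V(W)$.

Now apply the same construction to the transposed loss. This exchanges the two sides of each leaf and replaces $\mu$ by $1-\mu$. By (7), it replaces $V$ by $1-V$. Thus $1-V(W)=\min_b\tilde Q(b,W^\top b)$ with $\tilde Q$ quasiconvex, and $P=1-\tilde Q$ gives item 1. The sufficiency argument, applied to both programs, gives item 2.

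**The loss is a function of $V$.** Suppose that $V(W)=V(W')=t$ and $f(W)<f(W')$. Let $c$ be a good value strictly between $f(W)$ and $f(W')$. Take leaves with $\mu(\Sigma)<t<\mu(\Sigma')$, both values as close to $t$ as we like, and consider

$$\Omega_+^\Sigma\cap\Omega_-^{\Sigma'}.$$

We omit the first set if $t=0$ and the second if $t=1$. This region contains $W$ and $W'$ by (7), and it is connected by (S2). So it meets $f^{-1}(c)$. By (7), level $c$ therefore has leaves with $\mu$ arbitrarily close to $t$.

Choose a line segment whose endpoint values of $V$ bound a neighborhood of $t$ in $[0,1]$. By (7), every leaf with $\mu$ strictly between these values meets the segment. On the segment, the analytic function $f-c$ either has finitely many zeros or vanishes identically. In both cases the segment meets only finitely many leaves of level $c$.

Hence some leaf of level $c$ has $\mu=t$. Two different good values $c$ now give two different leaves with the same $\mu$, a contradiction. So $f=\psi\circ V$ for some function $\psi$.

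**The function $\psi$ is a link.** Let $s<t$ lie in the range of $V$, and choose a line segment that $V$ maps onto $[s,t]$. The function $f$ is not constant on it, since otherwise $f$ would be constant on the open set $\{s<V<t\}$. By analyticity, the segment splits into finitely many pieces on which $f$ is strictly monotone.

On each piece, $V$ is continuous and injective. So it is a homeomorphism onto an interval, and $\psi$ is continuous and strictly monotone on that interval. These finitely many closed intervals cover $[s,t]$, so $\psi$ is a link.

Finally, if $\psi$ is not strictly monotone, it has a local extremum at an interior point $t$ of the range of $V$. Then every point of $V^{-1}(t)$ is critical for $f$. The nonempty open sets $\{V<t\}$ and $\{V>t\}$ both meet $\{\nabla f\ne0\}$, and they disconnect it. This proves item 3 and completes the proof of Theorem 1. ∎

## B Proofs of the Consequences

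By Lemma 2, Lemma 3(1) and Proposition 1, an analytic SF loss of neither form (a) nor form (b) has the following property:

$$\text{on a dense open subset of }\mathbb M,\quad\nabla f\ne0\ \text{ and }\ \alpha(x)\beta(w)<0\text{ for some }x,w.\tag{8}$$

### Proof of Corollary 1

Convexity along rank-1 lines gives $\alpha,\beta\ge0$, which rules out (8). If $f$ extends holomorphically, the identity $\Phi_{-t}\circ\Phi_t=\mathrm{id}$ extends to complex $t$ and complex matrices. Then the polynomial (3) has no complex zero, so it is constant. This forces $\gamma=\alpha\beta=0$, which again rules out (8). ∎

### Proof of Corollary 2

The function $f(W)=F\big((W+W^\top)/2\big)$ is analytic, and its gradient is symmetric of rank at most 1. So $u=\pm v$. Its Hessian depends only on the symmetric parts of its arguments, so $\alpha(x)=\beta(x)$. Proposition 1 gives $\alpha\equiv0$, and (8) fails.

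Hence $f$ has form (a) or (b). A symmetric rank-1 matrix with one factor parallel to $a$ is a multiple of $aa^\top$. So $\nabla F$ is always a multiple of one matrix $aa^\top$, and $F(M)=\ell(a^\top Ma)$. ∎

### Proof of Corollary 3

Where the gradient is nonzero, write it as $\lambda\,u_1\otimes\cdots\otimes u_k$ with unit factors. Call mode $i$ *fixed* if $u_i$ is always parallel to one vector. For $x\perp u_i$, let $\alpha_i(x)$ be the second derivative of $f$ in the direction obtained from $u_1\otimes\cdots\otimes u_k$ by replacing $u_i$ with $x$.

Suppose modes 1, 2 and 3 are not fixed. For $i\le3$, flatten the tensor into a matrix whose rows are indexed by mode $i$. This turns $f$ into an SF loss. Form (b) would fix mode $i$, and form (a) would fix all the other modes. So (8) holds for each of the three flattenings.

At a point common to the three dense open sets, there are vectors $x_i$ with $\alpha_i(x_i)\ne0$ for $i=1,2,3$. In the $i$-th flattening, $\alpha_i$ is the form $\alpha$, and $\alpha_j(x_j)$ is a value of $\beta$ for $j\ne i$. By Proposition 1, the three numbers $\alpha_i(x_i)$ have pairwise negative products, which is impossible.

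So at least $k-2$ modes are fixed. After reordering, the gradient always lies in $\mathbb R^{n_1}\otimes\mathbb R^{n_2}\otimes a_3\otimes\cdots\otimes a_k$ for unit vectors $a_i$. The claim follows with $f_0(W)=f(W\otimes a_3\otimes\cdots\otimes a_k)$. ∎

### Verification of example (2)

Take $\ell_1\ne0$. Choose $\ell_2$ so that one of its level sets has a connected regular piece $Z$ on which the second fundamental form takes both signs. The gradient of a nonzero compactly supported function of two or more variables is not confined to a line. Hence $f$ has neither form (a) nor form (b).

Suppose $f$ has form (c). It is constant on the connected set $\{W:W^\top e_1\in Z\}$. A link is not constant on any interval of positive length, so $V$ is constant there too. By the sufficiency argument, the restriction of $f$ to $A(W,v)$ then has a local maximum at every point $W$ of this set, or a local minimum at every such point. So $\beta$ has one sign on the set. But there $\beta$ is the Hessian of $\ell_2$ on the tangent spaces of $Z$, which takes both signs. ∎

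## References

[1] D. Amelunxen and P. Bürgisser. Probabilistic analysis of the Grassmann condition number. *Foundations of Computational Mathematics*, 2015. arXiv:1112.2603.

[2] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 1988.

[3] J. M. Danskin. The theory of max-min, with applications. *SIAM Journal on Applied Mathematics*, 1966.

[4] G. J. Galloway. Maximum principles for null hypersurfaces and null splitting theorems. *Annales Henri Poincaré*, 2000.

[5] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[6] N. Georgiou and B. Guilfoyle. The causal topology of neutral 4-manifolds with null boundary. *New York Journal of Mathematics*, 2021.

[7] P. Gordan and M. Noether. Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Mathematische Annalen*, 1876.

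[8] P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics*, 1959.

[9] L. Hörmander. *Notions of Convexity*. Birkhäuser, 1994.

[10] K. Kohn. Coisotropic hypersurfaces in Grassmannians. arXiv:1607.05932, 2016.

[11] K. Kohn and J. Mathews. Isotropic and coisotropic subvarieties of Grassmannians. arXiv:1901.06584, 2019.

[12] K. Kozhasov and A. Lerario. On the number of flats tangent to convex hypersurfaces in random position. arXiv:1702.06518, 2017.

[13] H. D. Mills. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[14] E. Pratt. Conormal rank of subvarieties of Grassmannians. arXiv:2609.24694, 2026.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] R. Sacksteder. On hypersurfaces with no negative sectional curvatures. *American Journal of Mathematics*, 1960.

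[17] P. Xie, J. K. Kim, Y. Zhou, Q. Ho, A. Kumar, Y. Yu, and E. Xing. Distributed machine learning via sufficient factor broadcasting. arXiv:1409.5705, 2014.
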